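# Preflow-Push with $O(n^2)$ Nonsaturating Pushes for Integer Capacities of up to $n^{1-\varepsilon}$ Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic node-selection rule for the maximum-flow algorithm of Goldberg and Tarjan. For every fixed $0<\varepsilon<1$, on a network with $n$ nodes, $m$ edges, and integer capacities at most $U$, it makes $O(n^2+n^{1+\varepsilon}\log U)$ nonsaturating pushes. When $\log U\le n^{1-\varepsilon}$ this is $O(n^2)$, which is optimal. Earlier bounds are $O(n^2\sqrt m)$ for the largest-label rule and $O(n^2\sqrt{\log U})$ for wave scaling. The push and relabel operations are unmodified. Edges may be chosen by any rule, provided that the head of the chosen edge may be processed before the push is made. For the same range of $U$, with current edges and unit-cost arithmetic, the running time is $O(nm+n^2\log\log U)$ without dynamic trees.

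**Key Words.** Network flows, Maximum flow, Preflow-push algorithms, Excess scaling, Complexity.

## 1. Introduction

The preflow-push algorithm of Goldberg and Tarjan [GT] makes $O(n^2)$ relabels and $O(nm)$ saturating pushes in whatever order its operations are applied. The bound on nonsaturating pushes depends on the order. It is $O(n^2m)$ in general and $O(n^3)$ for the first-in first-out rule. Cheriyan and Maheshwari [CM] proved a tight bound of $O(n^2\sqrt m)$ for the *largest-label* rule with current edges. Tunçel [T] extended the upper bound to every way of choosing edges, and suggested that some preflow-push algorithm might make fewer pushes.

Other bounds have been obtained by changing the operations. For integer capacities at most $U$, the *excess-scaling* algorithm of Ahuja and Orlin [AO] truncates pushes to keep excesses small, and makes $O(n^2\log U)$ nonsaturating pushes. The *wave-scaling* algorithm of Ahuja, Orlin, and Tarjan [AOT] reduces this to $O(n^2\sqrt{\log U})$. It runs in $O(nm+n^2\sqrt{\log U})$ time, or in $O(nm\log(2+(n/m)\sqrt{\log U}))$ time with dynamic trees. By also contracting cycles and allowing negative excesses, Orlin and Gong [OG] obtain $O(\kappa n^2+nm\log_\kappa n)$ pushes for a scaling factor $\kappa$. None of these bounds reaches the elementary lower bound of $\Omega(n^2)$ nonsaturating pushes, even for $U=n$.

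Here we attain that lower bound for all integer capacities of up to $n^{1-\varepsilon}$ bits, where $0<\varepsilon<1$ is fixed. We use the original operations and change only the order in which nodes are processed. The number of nonsaturating pushes is
$$O(n^2+n^{1+\varepsilon}\log U).$$
As in [T], the choice of edges is arbitrary, although we need to know the chosen edge before deciding when to push along it. If $\log U\le n^{1-\varepsilon}$, the total number of pushes is $O(nm)$, and the time with current edges is $O(nm+n^2\log\log U)$. In this range the time bound is at least as good as both bounds of [AOT]. We also give consequences for parametric flows and for cuts with several criteria.

These results concern the complexity of the preflow-push method. The maximum-flow problem itself can be solved in $O(nm)$ time [KRT], [O], and much faster for short capacities by other techniques [CKL], [MF]. We use [GT] for the basic properties of the generic algorithm and prove the rest of the analysis.

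## 2. Maximum Flows by Recursive Waves

Consider a digraph $G=(V,E)$ with source $s$, sink $t$, $n$ nodes, and $m\ge n-1$ edges. The capacities $u(v,w)$ are integers in $[0,U]$, where $U\ge4$. Nodes other than $s$ and $t$ are *inner*. Logarithms have base 2 unless indicated, and $z^+=\max\{z,0\}$.

**DEFINITION 2.1.** For a preflow $f$, let $e(v)$ be the excess of $v$ and $u_f=u-f$ the residual capacity. A *distance labeling* is a nonnegative integer function $d$ with $d(s)=n$, $d(t)=0$, and $d(v)\le d(w)+1$ whenever $u_f(v,w)>0$. An inner node with positive excess is *active*. An edge $(v,w)$ is *admissible* if $u_f(v,w)>0$ and $d(v)=d(w)+1$. There are two operations on an active node $v$:

(i) *push*$(v,w)$ sends $\min\{e(v),u_f(v,w)\}$ along an admissible edge. It is *nonsaturating* if the edge keeps positive residual capacity.

(ii) *relabel*$(v)$ applies when no admissible edge leaves $v$, and sets $d(v):=1+\min\{d(w):u_f(v,w)>0\}$. The increase of $d(v)$ is the *rise* of the operation.

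The generic algorithm saturates the edges leaving $s$, gives label 0 to the inner nodes, and then applies these operations in any order.

**LEMMA 2.1** [GT]. *Every sequence of operations is finite and contains $O(nm)$ saturating pushes. Every rise is positive and all labels stay below $2n$, so the sum of the rises is at most $2n^2$. When no node is active, $f$ is a maximum flow.*

**DEFINITION 2.2.** An *edge rule* is given an active node that has an admissible edge, and names one such edge. Its answer may depend on the whole history of the computation.

After the rule names $(v,w)$, our algorithm may process $w$ first. It then pushes along $(v,w)$ unless $w$ has been relabeled, in which case the edge is no longer admissible.

The algorithm sweeps excess downward through an interval of labels by calling itself on shorter intervals. Most of the excess that a sweep leaves behind must have risen a long way. If this excess is spread over many nodes, raising it takes many relabels, and these pay for the sweep. We first describe how the excess is kept spread out.

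All excesses are integers, so we regard the excess of an inner node as a set of *units*. The *level* of a unit is the label of the node holding it. A unit disappears when it reaches $s$ or $t$.

**DEFINITION 2.3.** The algorithm keeps a stack of *layers* $1,\dots,r$, with layer $r$ on top. Layer $i$ is a set of units. It has a *rate* $p_i\ge0$ and a *window* $I_i$, which is an interval of integers. The windows satisfy $I_1\supseteq\dots\supseteq I_r$.

(i) *Opening* a layer with window $I$ puts it on the stack with rate 0. Its members are the units of the previous top layer whose levels lie in $I$. If the stack was empty, they are all units with levels in $I$. No unit joins later.

(ii) A unit leaves layer $i$ permanently when it disappears or its level leaves $I_i$.

(iii) *Closing* removes the top layer from the stack.

Thus the layers are nested. The *rank* of a unit is the number of layers containing it. A push of amount $\delta$ from $v$ moves $\delta$ units of largest rank at $v$.

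**DEFINITION 2.4.** The *load* of a unit is the sum of the rates of the layers containing it. Let $\lambda(v)$ be the total load of the units at $v$, and let $\lambda^-(v)$ be the part of it contributed by layers $1,\dots,r-1$. The load $\lambda(v,w)$ of *push*$(v,w)$ is the total load, before the push, of the units it would move. A node is *overloaded* if $\lambda(v)>1$.

All operations are performed by the following two procedures.

```
DISCHARGE(v):
while e(v) > 0 do
begin
    if v has no admissible edge then relabel(v) and return;
    let (v,w) be the edge named by the edge rule;
    if λ(w) > 0 and λ(w) + λ(v,w) > 1 then DISCHARGE(w);
    if (v,w) is still admissible then push(v,w);
end

SPREAD(p):
set the rate of the top layer to p;
while some node v is overloaded do DISCHARGE(v);
```

Fix $0<\varepsilon<1$, and choose an integer $B\ge2$ so large that
$$q:=\lceil\log(12B)\rceil\quad\text{satisfies}\quad 6q\le\min\{B/2,\;B^{\varepsilon/2}\}.$$
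Put $\gamma:=6q/B\le1/2$. These constants depend only on $\varepsilon$. Let $k\ge0$ be an integer with $B^k\le2n$, to be chosen later. For $0\le j\le k$ set
$$L_j:=\lceil 2n/B^k\rceil\,B^j,\qquad X_j:=4\gamma^jL_j .$$
Then $2n\le L_k\le4n$ and $X_{j+1}=6qX_j$.

**DEFINITION 2.5.** A *$j$-block* is an integer interval $[zL_j,(z+1)L_j)$ with $z$ an integer. For a $j$-block $J$, let $J^*$ be the union of $J$ and the two adjacent $j$-blocks. The $k$-block $H=[0,L_k)$ contains all labels.

```
DRAIN(j, I, θ):
open a layer with window I;
while this layer has more than θ units do
begin {a round}
    M := the number of units in the layer;
    N := the number of inner nodes with label in I;
    choose p with X_j N/(L_j M) ≤ p ≤ 2 X_j N/(L_j M);
    SPREAD(p);
    if j > 0 then
        for each (j−1)-block J ⊆ I, from the highest to the lowest, do
            DRAIN(j−1, J* ∩ I, M/(12B));
end
close the layer;

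RECURSIVE-WAVE ALGORITHM:
initialize f and d as in the generic algorithm;
DRAIN(k, H, n);
open a layer with window H;  SPREAD(2);  close the layer.
```

In every call DRAIN$(j,I,\theta)$, the window $I$ consists of at most three consecutive $j$-blocks. A round therefore makes at most $3B$ recursive calls.

**DEFINITION 2.6.** A round of DRAIN$(j,I,\theta)$ has *order* $j$, *mass* $M$, *size* $N$, and *cost* $X_jN$. It *succeeds* if its layer has at most $M/2$ units when the round ends, and *fails* otherwise.

We first bound the number of pushes in terms of the rates, and then bound the total cost of the rounds.

**LEMMA 2.2.**

(i) *Suppose that* DISCHARGE$(v)$ *calls* DISCHARGE$(w)$. *The inner call does not change $d(v)$, $u_f(v,w)$, or the units at $v$. Either it ends with relabel$(w)$, or it empties $w$ and the next operation is push$(v,w)$.*

(ii) *Immediately before any push$(v,w)$, either $\lambda(w)=0$ or $\lambda(w)+\lambda(v,w)\le1$.*

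(iii) *No node is overloaded outside* SPREAD, *and $\lambda^-(v)\le1$ for all $v$ at all times.*

PROOF. (i) Each recursive call is made one level lower than its caller, and a call returns as soon as it relabels its own node. Hence every node that sends, receives, or is relabeled during the inner call has a label smaller than $d(v)$ just before that operation. So $v$ is untouched. If the inner call does not relabel $w$, it ends with $e(w)=0$, and $(v,w)$ is still admissible.

(ii) If neither condition holds when the edge is named, DISCHARGE$(w)$ is called. It either empties $w$ or makes the edge inadmissible.

(iii) SPREAD ends with no overloaded node, and opening or closing a layer increases no load. This gives the first claim, and also the second claim outside SPREAD and at the start of each call of it. A relabel increases no load. After a push into a node $w$ with $\lambda(w)=0$, the new value of $\lambda^-(w)$ is at most the old value of $\lambda^-(v)$. After any other push, $\lambda(w)\le1$ by (ii). □

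Define the *weight* of a push to be the minimum of its load and 1. Let $P$ be the sum of $pM|I|$ over all calls SPREAD$(p)$, where $I$ is the window of the top layer and $M$ is its number of units at the start of the call.

**LEMMA 2.3.** *The total weight of all pushes is at most $2n^2+P$.*

PROOF. Write $I_i=\{a_i+1,\dots,b_i\}$, and let $x_i(v)$ be the number of units of layer $i$ at $v$. Define
$$\Phi=\sum_v\sum_{i=1}^r p_i\,x_i(v)\,\bigl(d(v)-a_i\bigr)\;+\;\sum_v(\lambda(v)-1)^+\,\bigl(b_r-d(v)\bigr),$$
with $\Phi=0$ when the stack is empty. By Lemma 2.2(iii),
$$(\lambda(v)-1)^+\le p_rx_r(v). \tag{1}$$
In particular, an overloaded node has its label in $I_r$, so every term of $\Phi$ is nonnegative. We examine the events that can change $\Phi$.

(i) *A layer is opened or closed.* No node is overloaded, and a new layer has rate 0. So $\Phi$ does not increase.

(ii) *The top rate is set to $p$.* The terms of the first sum with $i<r$ do not change. By (1), all other terms afterward add up to at most $\sum_v p\,x_r(v)(b_r-a_r)=pM|I_r|$. This bounds the increase.

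(iii) *Node $v$ is relabeled with rise $\rho$.* If its old and new labels are both in $I_r$, no unit leaves a layer, and $\Phi$ grows by $\rho\lambda(v)-\rho(\lambda(v)-1)^+\le\rho$. Otherwise $x_r(v)=0$ afterward, and $\Phi$ grows by at most $\rho\lambda^-(v)\le\rho$.

(iv) *A push along $(v,w)$ has load $c$.* In each layer containing it, a moved unit either descends one level or leaves the layer. The first sum therefore drops by at least $c$. By Lemma 2.2(ii), $(\lambda(w)-1)^+$ is zero before the push and at most $(c-1)^+$ after it. If $c\le1$, the second sum does not grow. If $c>1$, then $(\lambda(v)-1)^+$ drops by at least $c-1$, because $\lambda(v)\ge c$ before the push. Since $d(w)=d(v)-1$, the second sum then grows by at most $c-1$. In both cases $\Phi$ drops by at least $\min\{c,1\}$.

The claim follows, since $\Phi$ starts at zero and the rises add up to at most $2n^2$. □

**LEMMA 2.4.** *There are at most $6n^2+2P$ calls of* DISCHARGE, *and at most that many nonsaturating pushes.*

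PROOF. At most $2n^2$ calls end with a relabel. Consider any other call DISCHARGE$(w)$. Assign to it the pushes that it makes from $w$. They empty $w$, so by Lemma 2.2(i) their loads add up to the value of $\lambda(w)$ at the start of the call. If the call was made by DISCHARGE$(v)$, also assign to it the operation *push*$(v,w)$ that follows it.

Whether the caller is SPREAD or DISCHARGE, the condition for making the call shows that the assigned pushes have total load greater than 1. Their total weight is thus at least 1. Each push is assigned to at most two calls, so Lemma 2.3 allows at most $2(2n^2+P)$ such calls.

Finally, a nonsaturating push empties its node and ends the call that makes it. □

Call a relabel a *$j$-crossing* if the old and new labels lie in different $j$-blocks. Labels never decrease, so the total number $C_j$ of $j$-crossings satisfies
$$C_j\le 2n^2/L_j. \tag{2}$$

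**LEMMA 2.5.** *The total cost of the failed rounds of all orders is at most $(8B+8)n^2$.*

PROOF. First consider a failed round of order 0. Its rate is at least $4N/M$. After SPREAD, each node therefore holds at most $M/(4N)$ units of the layer. More than $M/2$ units remain, so more than $2N$ inner nodes now have labels in the window. More than $N$ of these entered the window during the round, each by a 0-crossing. Rounds of the same order are disjoint in time. By (2), the failed rounds of order 0 cost at most $X_0C_0\le8n^2$ in total.

Now consider a failed round of order $j\ge1$, with layer $i$, window $I$, and rate $p$. Define its *lift* $\Lambda$ as the sum of $\rho\,x_i(v)$ over all relabels made during its recursive calls. Here $v$ is the relabeled node, $\rho$ is the rise, and $x_i(v)$ is evaluated just before the relabel. We claim that
$$\Lambda\ge ML_{j-1}/4. \tag{3}$$

Let $J_1,\dots,J_h$ be the $(j-1)$-blocks of $I$ from highest to lowest, so that $h\le3B$. More than $M/2$ units stay in layer $i$ throughout the round. Each of the $h$ recursive calls has at most $M/(12B)$ units in its own layer when it closes that layer. Excluding all such units removes at most $M/4$. We are left with more than $M/4$ units that stay in layer $i$, and that leave the layer of each of the $h$ calls before it closes if they join it.

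Fix one of these units. Let $g$ be the largest index such that, when the $g$th call starts, the unit's level is in $J_g$ or below it. The index 1 has this property, so $g$ exists. When the $g$th call ends, the level is in $J_g$ or above it. For $g<h$ this follows from the maximality of $g$, and for $g=h$ it holds because the level stays in $I$.

At some moment of the $g$th call the level is outside $J_g^*$. Indeed, either this is so at the start, or the unit joins the layer of the call and later leaves it while remaining in layer $i$. If the level is above $J_g^*$ at that moment, it has increased by more than $L_{j-1}$ since the call started. If it is below $J_g^*$, it increases by more than $L_{j-1}$ before the call ends. Levels increase only through relabels, so the unit contributes more than $L_{j-1}$ to $\Lambda$. This proves (3).

Since $p\ge X_jN/(L_jM)$, inequality (3) gives
$$X_jN\le4B\,p\Lambda .$$
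It remains to sum $p\Lambda$ over the failed rounds of positive order. A relabel of $v$ with rise $\rho$, made when the stack has $r$ layers, contributes only to the lifts of the current rounds of layers $1,\dots,r-1$. Its contribution to the sum is at most
$$\rho\sum_{i<r}p_ix_i(v)=\rho\lambda^-(v)\le\rho .$$
The sum is therefore at most $2n^2$, and these rounds cost at most $8Bn^2$. □

Every iteration of DISCHARGE contains an operation, so SPREAD terminates by Lemma 2.1. The preceding proof shows that every failed round contains a relabel, and a call of DRAIN can have only finitely many successful rounds. By induction on $j$, every call of DRAIN terminates. All sums below are thus finite.

**LEMMA 2.6.** *If there are $T$ successful rounds of order $k$, then the total cost $W$ of all rounds satisfies*
$$W\le26Bn^2+32\gamma^kn^2T.$$

PROOF. Let $S_j$ be the total size of the rounds of order $j$, and let $F_j$ be the total size of those that fail. Clearly $S_k\le F_k+nT$. We show that
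$$S_j\le F_j+3q\,(S_{j+1}+C_j)\qquad(0\le j<k). \tag{4}$$

Fix a round of order $j+1$ with mass $M$, size $N$, and window $I$. The layer of each of its recursive calls starts with at most $M$ units, and the call stops once at most $M/(12B)$ remain. Hence each call has at most $q$ successful rounds.

Call a pair $(v,J)$ an *incidence* if $v$ is inner, $J\subseteq I$ is a $j$-block, and $d(v)\in J$ at some time during the fixed round. The number of incidences is at most $N$ plus the number of $j$-crossings during this round. Each round of a recursive call has size at most the number of incidences whose block lies in the window of that call. Each block lies in at most three of these windows. The successful rounds of the recursive calls therefore have total size at most $3q$ times the number of incidences. Summing over the rounds of order $j+1$ gives (4).

Multiply (4) by $X_j$. We have $3qX_j=X_{j+1}/2$, and $X_jC_j\le8\gamma^jn^2$ by (2). Therefore
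$$X_jS_j\le X_jF_j+\tfrac12X_{j+1}S_{j+1}+24q\gamma^jn^2 .$$
Add these inequalities to $X_kS_k\le X_kF_k+X_knT$. By Lemma 2.5 and $\gamma\le1/2$,
$$W\le(8B+8)n^2+\tfrac12W+48qn^2+X_knT .$$
The lemma follows from $8\le12q\le B$ and $X_k\le16\gamma^kn$. □

From now on, the recursive-wave algorithm uses
$$k=\min\{\lceil\log\log U\rceil,\ \lfloor\log_B2n\rfloor\}.$$

**THEOREM 2.1.** *Fix $0<\varepsilon<1$. For integer capacities at most $U$ and every edge rule, the recursive-wave algorithm finds a maximum flow with $O(n^2+n^{1+\varepsilon}\log U)$ nonsaturating pushes. If $\log U\le n^{1-\varepsilon}$, it makes $O(n^2)$ nonsaturating pushes and $O(nm)$ pushes in all.*

PROOF. A layer with window $H$ opened on the empty stack contains every unit until that unit disappears. Initially there are at most $nU$ units, so $T\le\lceil\log U\rceil$.

At most $n$ units remain for the last call of SPREAD, which thus contributes at most $2nL_k\le8n^2$ to $P$. During this call every active node is overloaded. Hence none is active at the end, and $f$ is a maximum flow.

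The call of SPREAD in a round of order $j$ contributes $pM|I|\le6X_jN$ to $P$. So $P\le6W+8n^2$, and by Lemma 2.4 it suffices to bound $W$.

If $k=\lceil\log\log U\rceil$, then $\gamma^kT\le2$. Otherwise $B^k>2n/B$, and $\gamma\le B^{\varepsilon/2-1}$ gives
$$\gamma^k\le\bigl(B/(2n)\bigr)^{1-\varepsilon/2}\le B\,n^{\varepsilon/2-1}. \tag{5}$$
In either case Lemma 2.6 yields
$$W=O(n^2+n^{1+\varepsilon/2}\log U). \tag{6}$$
The saturating pushes are bounded by Lemma 2.1. □

**COROLLARY 2.1.** *With current edges, and unit-cost arithmetic on integers of $O(\log(nU))$ bits, the algorithm runs in $O(nm+n^2\log\log U+n^{1+\varepsilon}\log U)$ time.*

PROOF. The current-edge rule and the relabels take $O(nm)$ time, plus $O(1)$ for each request for an edge [GT]. We bound the remaining work.

Individual units are not stored. Each inner node keeps its load and its number of units of each rank $0,\dots,k+1$. We also keep the sums $p_1+\dots+p_i$, a list of overloaded nodes, and a list of the inner nodes in each block of each order. The value $X_jN/(L_jM)=4\gamma^jN/M$ lies between $2/(n^2U)$ and $4n$. We obtain a permitted rate by rounding it up to a multiple of $1/(n^2U)$. All loads then have $O(\log(nU))$ bits.

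The bookkeeping for a relabel takes $O(k+1)$ time. All pushes from $v$ in one call DISCHARGE$(v)$ go to the same level, and the layers whose windows contain this level are found once, in $O(k+1)$ time. During the call, units leave $v$ in order of decreasing rank and none arrive. With a pointer that moves down through the ranks, evaluating and executing these pushes takes $O(1)$ time each, plus $O(k+1)$ for the call. A push that is evaluated but not executed costs $O(k+1)$, which we charge to the relabel that prevented it. By Lemma 2.4, all this work takes $O(nm+(k+1)(n^2+W))$ time.

Opening a layer, counting its units, changing its rate, and closing it each take constant time, plus constant time per inner node in its window. By the count of incidences in Lemma 2.6, the total is $O(n+\sum_j(BS_j+C_j))=O(n^2+W)$.

Finally, $k+1$ is both $O(\log\log U)$ and $O(\log n)$, so (6) gives the stated bound. □

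The familiar example of excess trapped on a path shows that the term $n^2$ is necessary.

**LEMMA 2.7.** *For every $n\ge4$ there is a network with $n$ nodes and capacities at most 2 on which every complete execution of the generic algorithm makes at least $n^2/4-1$ nonsaturating pushes.*

PROOF. Join $v_1,\dots,v_{n-2}$ in a path, with capacity 2 in both directions. Add $(s,v_1)$ and $(s,t)$ with capacity 1. There is a single unit of excess, and every push is nonsaturating except the last, which returns it to $s$.

At that time $d(v_1)=n+1$. All path edges are residual, so $d(v_i)\ge n+2-i$. These labels add up to at least $n^2/2$. The first relabel has rise 1. Every later one has rise at most 2, because the unit has just arrived from a node one level higher and the edge back is residual. Thus there are at least $n^2/4$ relabels, and each is followed by a push. □

Since the term $n^2$ is paid only once, the analysis extends to sequences of problems. Suppose that, from each problem to the next, the capacities leaving $s$ do not decrease, those entering $t$ do not increase, and the others are unchanged. Gallo, Grigoriadis, and Tarjan [GGT] pass to the next problem by reducing each flow $f(v,t)$ to its new capacity where necessary, and saturating each edge $(s,v)$ with $d(v)<n$. They show that this gives a preflow for which $d$ is still a distance labeling. Labels are therefore nondecreasing and below $2n$ over the whole sequence.

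**COROLLARY 2.2.** *Such a sequence of $K$ problems, with integer capacities at most $U$, can be solved on line with $O(n^2+Kn^{1+\varepsilon}\log U)$ nonsaturating pushes in total, for every edge rule.*

PROOF. Take $k=\lfloor\log_B2n\rfloor$ and solve each problem by DRAIN$(k,H,0)$. New units appear only when the stack is empty and $\Phi=0$. Lemmas 2.2–2.6 therefore apply to the whole computation. Each call starts with at most $nU$ units, so $T\le K(1+\log(nU))$. Apply Lemmas 2.4 and 2.6 with $P\le6W$ and (5). □

Long capacities arise naturally when there are several criteria for optimality, a setting mentioned in [T].

**COROLLARY 2.3.** *Let $u_1,\dots,u_\ell$ be capacity functions with integer values in $[0,U_0]$. If $\ell\log(mU_0+1)\le n^{1-\varepsilon}$, then an $s$–$t$ cut whose vector of $\ell$ capacities is lexicographically smallest can be found with $O(n^2)$ nonsaturating pushes.*

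PROOF. The required cuts are the minimum cuts for $u=\sum_i(mU_0+1)^{\ell-i}u_i$. These capacities are smaller than $(mU_0+1)^\ell$, so Theorem 2.1 applies. □

We now compare the proof with earlier ones. Bounding the excess of a node and measuring progress by excess times label is due to Ahuja and Orlin [AO]. For $k=0$, our analysis gives their bound without truncated pushes. Two further ideas come from [AOT]: processing the head of an edge before pushing into it, and charging an unproductive wave to relabels. Grouping consecutive levels appears in Galil's algorithm [G], and following pieces of excess is in the spirit of the flow atoms of [CM] and [T].

The improvement has two sources. In wave scaling, excess left behind by a wave is only known to have risen by one level. The recursion on overlapping windows makes it rise by a whole block, which produces the factor $\gamma^k$ in Lemma 2.6. In addition, all layers share one bound on the load. Each rise is therefore charged a constant amount in Lemmas 2.3 and 2.5, regardless of the depth of the recursion.

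## 3. Conclusion

For integer capacities of up to $n^{1-\varepsilon}$ bits, the best worst-case number of nonsaturating pushes in the generic preflow-push algorithm is $\Theta(n^2)$. In this range the factor $\sqrt m$ in [CM] and [T] can be removed entirely by changing the order of the nodes, while the choice of edges remains free.

Our bound depends on $U$ and does not cover irrational capacities. It also does not decide whether an edge rule alone can improve the largest-label algorithm. The factor $\log\log U$ in the running time comes only from maintaining ranks. If this could be done in constant amortized time per operation, the algorithm would run in $O(nm)$ time for $\log U\le n^{1-\varepsilon}$. At present it does so in this range whenever $m\ge n\log\log U$.
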